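\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\w}{\mathrm{w}}

\title{Leading Impulse Response Identification\\ from Finitely Many Tones via White Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the infinite impulse response of an exponentially stable scalar system from a commanded input that is too poor to determine it, such as a fixed multisine. The input reaching the system is perturbed by unmeasured white noise, and the output is measured in white noise. We show that the input noise supplies all but finitely many of the missing degrees of freedom.

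Let $m$ be a known bound on the number of nonminimum-phase zeros, delays and unit-circle zeros included. Suppose that the commanded input is bounded and persistently exciting of order $2m+1$, and that the noises are independent i.i.d.\ sequences with all moments finite. Suppose also that the input-noise variance is known, or that the gain is not constant over the excited frequencies. Given a bound on the decay rate, an explicit FIR estimate from $N$ data then has mean-square error $O((\log N)^{\max(1,2\ell)}/N)$, where $\ell$ is the largest multiplicity of a unit-circle zero. For Gaussian noises, this rate is locally minimax under a multisine, and the order $2m+1$ cannot be lowered. For Gaussian noises and $\ell=0$ we also find the exact minimax constant, for multisines and for filtered white inputs. For a multisine it does not depend on the amplitudes of the tones.
\end{abstract}

\section{Introduction}

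The identification of a linear time-invariant (LTI) system rests on persistence of excitation: to determine $n$ impulse response coefficients from the response to a known input, that input must be persistently exciting of order $n$ \citep{Ljung99}. Nonparametric methods let $n$ grow with the number $N$ of data, so their theory asks for unlimited richness. The variance formula of \citet{LY85} needs an input spectrum bounded away from zero. Convergence rates and finite-sample bounds are available for rich inputs, see, e.g., \citet{Gold98,DMR21}. With periodic inputs, the whole frequency response is recovered by letting the period grow \citep{Tsi24}.

Our starting point is the work of \citet{CNT16}. They introduced the \emph{leading response}, the initial part of the impulse response that stands above the noise level, and proposed to estimate it with a weighted Elastic Net. In their model, the signal entering the system is the commanded input plus an unmeasured white perturbation, an error of the type considered by \citet{Berk50}. Their analysis assumes an i.i.d.\ commanded input, whereas their robot arm experiment uses a multisine. It is natural to ask whether the leading response, whose length grows with $N$, can be recovered from such an input at all. If the perturbation is treated as a nuisance, as it is there and in \citet{Tu17}, it cannot.

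The perturbation, however, excites every frequency, and the idea of using unmeasured excitation is old. An output spectrum determines a stable system up to an all-pass factor, and for non-Gaussian noise higher-order spectra also reveal the phase \citep{LR82}. Modal analysis combines ambient and applied forces in parametric models \citep{OMAX06}. In dynamic errors-in-variables problems, the size of the set of indistinguishable systems is governed by the number of nonminimum-phase zeros \citep{And85}. Closest to our question, \citet{GBBM09} determined the input richness needed by the standard finite-order model structures. Noise can reduce that requirement, but in open loop it still grows with the order of the plant model. We know of no earlier result giving optimal rates for an infinite impulse response under a fixed order of excitation.

In this paper we give such a result for the model of \citet{CNT16}. The order of the system plays no role in the excitation it needs. What matters is a bound $m$ on the number of its nonminimum-phase zeros. Under the assumptions of Section~\ref{sec:ass}, we prove the following.
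\begin{itemize}
\item[(a)] Excitation of order $2m+1$, for instance $m$ sinusoids and a constant, suffices to estimate the whole response with mean-square error $O((\log N)^{\alpha}/N)$. Here $\alpha=\max(1,2\ell)$, and $\ell$ is the largest multiplicity of a unit-circle zero. The estimate requires no global search.
\item[(b)] For Gaussian noises, no bounded input gives a better local minimax rate than $\log N/N$, and under a multisine the exponent $\alpha$ is exact. The order $2m+1$ cannot be lowered. Under a multisine, least squares and the Elastic Net are not consistent.
\item[(c)] For Gaussian noises, and under a regularity and a positivity condition on the spectra, the estimate attains the exact local minimax constant. This constant extends the formula of \citet{LY85} to inputs whose spectrum vanishes on a band or consists of lines only.
\end{itemize}
Uniqueness up to an all-pass factor does not by itself give these rates, because spectral factorization is not Lipschitz near unit-circle zeros. The main step is an inequality (Lemma~\ref{lem:key}) which combines the information in the output spectrum with that in the output mean, with a constant independent of the model order.

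Section~\ref{sec:not} collects notation and two elementary tools. Section~\ref{sec:setup} describes the model and the identification criterion. The results are stated in Section~\ref{sec:lrr}, the procedure is given in Section~\ref{sec:proc}, and Section~\ref{sec:ex} works out three examples. Proofs are deferred to the Appendix.

\section{Notation and preliminaries}\label{sec:not}

\subsection{Notation}

The variable $z$ stands for the unit \emph{delay}. A vector $x\in\R^q$ is identified with the polynomial $X(z)=\sum_{i=1}^q x_iz^{i-1}$, and an impulse response $h$ with $H(z)=\sum_{i\ge1}h(i)z^{i-1}$. Nonminimum-phase zeros thus lie in the unit disc, and each sample of pure delay is a zero at the origin. A polynomial is called real if its coefficients are real.

We write $\T$ for the unit circle and $\int f$ for the average of $f$ over $\T$. The norms $\|f\|_2$ and $\|f\|_\infty$ are taken on $\T$, so that $\|X\|_2=\|x\|_2$. The sum of the absolute values of the Fourier coefficients of $f$ is $\|f\|_\w$. It is submultiplicative and dominates $\|f\|_\infty$. The $N\times N$ Toeplitz matrix with symbol $f$ is $T_N(f)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

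The letters $c,C$ denote positive constants that may change from line to line. They may depend on the reference system, the input, the noise laws and $m$. They do not depend on $N$, on the model order $q$, or on the point of the neighborhoods defined in Section~\ref{sec:ass}. All estimates are meant for sufficiently large $N$.

\subsection{Moments of linear and quadratic forms}

Let $\xi$ have independent zero-mean entries whose moments of each order are uniformly bounded. By \citet{Whi60}, for every $p\ge2$, every vector $a$ and every matrix $A$,
\begin{equation}\label{eq:whittle}
\|a^\top\xi\|_{L^p}\le C_p\|a\|_2,\qquad
\|\xi^\top A\xi-\E\,\xi^\top A\xi\|_{L^p}\le C_p\|A\|_F .
\end{equation}
We write $Y=\tO(a_N)$ if for every $p$ there is $C_p$ with $\|Y\|_{L^p}\le C_p(\log N)^{C_p}a_N$. This notation respects products, and sums of polylogarithmically many terms. By Markov's inequality it implies that, for each $\epsilon>0$, the event $|Y|\le N^\epsilon a_N$ has \emph{overwhelming probability}: its complement has probability smaller than any power of $1/N$.

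\subsection{Division by a polynomial of low degree}

The following inequality is of a classical type. A short proof is included in Appendix~\ref{app:div}.

\begin{lemma}\label{lem:div}
Let $P(z)=\prod_j(z-a_j)$ have degree at most $m$, and let $D$ be a polynomial of degree less than $q$. Then
\begin{equation}\label{eq:div1}
|D(z)|\prod_j\big(|z-a_j|+1/q\big)\le C_m\|PD\|_\infty,\qquad z\in\T,
\end{equation}
where $C_m$ depends only on $m$. Moreover, for every polynomial $A$ of degree at most $m$,
\begin{equation}\label{eq:div2}
\|A\|_2\|D\|_2\le C_m\,q^{m+1}\|AD\|_2 .
\end{equation}
\end{lemma}

\section{Problem setup}\label{sec:setup}

\subsection{A linear measurement model with input noise}

A known, bounded, deterministic sequence $u(k)$, $k\in\mathbb Z$, is commanded to a scalar LTI system operating in steady state. We observe
\begin{equation}\label{eq:model}
y(k)=\sum_{i\ge1}h(i)\big[u(k-i+1)+\delta_u(k-i+1)\big]+\delta_y(k),\qquad k=1,\dots,N .
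\end{equation}
The white sequences $\delta_u$ and $\delta_y$ are not measured. Their variances are denoted by $t=\sigma_u^2$ and $s=\sigma_y^2$. The output is therefore the response to $u$ plus a stationary disturbance with spectrum $t|H|^2+s$.

Let $U_n$ be the $N\times n$ matrix with entries $u(k-i+1)$, and let $U=U_q$. The input is \emph{persistently exciting of order $n$} if $\liminf_N\lambda_{\min}(U_n^\top U_n/N)>0$. A \emph{multisine} is a real sequence
\[
u(k)=\sum_{j=1}^d c_jz_j^{-k},
\]
with $c_j\ne0$ and distinct \emph{lines} $z_j\in\T$. Each conjugate pair of nonreal lines is a \emph{tone}. A multisine is persistently exciting of order $d$, and $\operatorname{rank}U\le d$ for every $q$.

We also use the periodogram of the input as a weight:
\[
\|f\|_\mu^2\doteq\int|f(z)|^2\,\frac1N\Big|\sum_{k=1}^Nu(k)z^k\Big|^2 .
\]
Clearly $\|f\|_\mu\le C\|f\|_\infty$. For $D\in\R^q$, the number $\sqrt N\|D\|_\mu$ is the norm of the convolution of $D$ with $u(1),\dots,u(N)$. That convolution differs from the zero-padded vector $UD$ in at most $2q$ entries, each by at most $C\|D\|_\w$. Hence
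\begin{equation}\label{eq:edge}
\big|\,\|D\|_\mu-N^{-1/2}\|UD\|_2\big|\le CqN^{-1/2}\|D\|_2 .
\end{equation}

\subsection{An identification criterion that uses the input noise}

\citet{CNT16} average the prediction error over $\delta_u$ and add a weighted $\ell_1$ term. This leads to a criterion of the form
\[
\|y-Ux\|_2^2+N\sigma_u^2\|x\|_2^2+\sum_i\lambda_i|x_i| .
\]
For given weights $\lambda_i$, its minimizer depends on the output only through $U^\top y$. It ignores the fact that $h$ also shapes the disturbance. We keep that information by using the Gaussian quasi-likelihood
\begin{equation}\label{eq:J}
J(\theta)\doteq\frac1{2N}\Big[(y-Ux)^\top\Sigma_\theta^{-1}(y-Ux)+\log\det\Sigma_\theta\Big],
\qquad \Sigma_\theta\doteq T_N(t|X|^2+s),
\end{equation}
with $\theta=(x,t,s)$. If $\sigma_u$ is known, $t$ is fixed and is not a coordinate of $\theta$. The criterion is not convex, and Section~\ref{sec:proc} supplies a starting point from which Newton's method succeeds.

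Let $G$ be a transfer function with $\|G\|_\w<\infty$, and put $\Phi=t|G|^2+s$ and $\Sigma=T_N(\Phi)$. A direction $v=(D,\dot t,\dot s)$, with $D\in\R^q$, changes the spectrum to first order by
\begin{equation}\label{eq:Phidot}
\dot\Phi=2t\re(\bar GD)+\dot t\,|G|^2+\dot s .
\end{equation}
Here and below, $\dot t$ is absent if $\sigma_u$ is known. The Gaussian Fisher information per sample, $\I=\I_q(G,t,s)$, is given by
\begin{equation}\label{eq:info}
v^\top\I v=\frac1N(UD)^\top\Sigma^{-1}UD+\frac1{2N}\tr\big[(\Sigma^{-1}T_N(\dot\Phi))^2\big].
\end{equation}
We write $\tr_x$ for the trace of the block that corresponds to the impulse response coefficients.

\section{Leading response recovery}\label{sec:lrr}

We first state the assumptions and two lemmas, which show that the information matrix is well conditioned up to a power of $q$. Theorem~\ref{thm:main} then bounds the estimation error, and Corollary~\ref{cor:supp} deals with the support of the estimate. Theorem~\ref{thm:lower} gives the converse results, and Theorem~\ref{thm:const} the exact constant.

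\subsection{Assumptions, definitions and preliminary results}\label{sec:ass}

Fix an integer $m\ge0$ and a reference point $(h_0,t_0,s_0)$ with $t_0,s_0>0$.

\begin{assumption}[Noises]\label{as:noise}
The sequences $\delta_u/\sigma_u$ and $\delta_y/\sigma_y$ are i.i.d.\ and mutually independent. Their laws are fixed, with zero mean, unit variance and finite moments of all orders.
\end{assumption}

\begin{assumption}[System]\label{as:sys}
For some $L>0$ and $\rho\in(0,1)$, $|h_0(i)|\le L\rho^{i-1}$ for all $i$. The function $H_0$ has at most $m$ zeros in the closed unit disc, counted with multiplicity.
\end{assumption}

\begin{assumption}[Input]\label{as:pe}
The input is persistently exciting of order $2m+1$.
\end{assumption}

\begin{assumption}[Noise levels]\label{as:var}
The variance $\sigma_y^2$ is unknown. Either $\sigma_u^2$ is known, or
\[
\liminf_N\ \min_{a\in\R}\big\||H_0|^2-a\big\|_\mu>0 .
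\]
\end{assumption}

For a multisine, the last condition says that $|H_0|$ takes at least two values on the lines.

\begin{definition}
The \emph{leading order} is $n_l\doteq\lceil\log N/(2\log\rho^{-1})\rceil$. The \emph{notch order} $\ell$ is the largest multiplicity of a zero of $H_0$ on $\T$, with $\ell=0$ if there is none. We put $\alpha\doteq\max(1,2\ell)$.
\end{definition}

Up to an additive constant, $n_l$ is the leading order of \citet{CNT16} without their cap at a fixed length.

\begin{definition}
For $0<r<\min(t_0,s_0)/2$, let $\mathcal B_r$ be the set of triples $(h,t,s)$ such that $|h(i)-h_0(i)|\le r\rho^{i-1}$ for all $i$, $|s-s_0|\le r$ and $|t-t_0|\le r$, with $t=t_0$ if $\sigma_u$ is known. The \emph{local minimax risk} is
\[
\mathcal R_N(r)\doteq\inf_{\hat h}\ \sup_{\mathcal B_r}\ \E\|\hat h-h\|_2^2 .
\]
The infimum is over all estimators, including those that know $\mathcal B_r$.
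\end{definition}

We need a factorization that is uniform near $H_0$. Choose $R\in(1,1/\rho)$ such that $H_0$ has no zero in $1<|z|\le R$. Choose $\delta>0$ so that the closed discs of radius $2\delta$ around the distinct zeros of $H_0$ in $|z|\le1$ are disjoint, lie in $|z|<R$, and meet $\T$ only if their centers are on $\T$. Let $\mathcal G$ be the set of functions $G$ with real coefficients, analytic on $|z|\le R$, such that $\max_{|z|\le R}|G-H_0|\le r_0$.

For small $r_0$, Rouch\'e's theorem shows that $G\in\mathcal G$ has as many zeros as $H_0$ within distance $\delta$ of each of these centers, and no other zero in $|z|\le R$. Let $P$ be the real monic polynomial with these zeros, and let $F=G/P$. Both $F$ and $1/F$ are uniformly bounded on $|z|=R$, so Cauchy's estimates give
\begin{equation}\label{eq:fact}
G=PF,\qquad \deg P\le m,\qquad \|P\|_\w+\|F\|_\w+\|1/F\|_\w\le C .
\end{equation}
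By the choice of $\delta$, each point of $\T$ is within distance $\delta$ of at most $\ell$ zeros of $P$.

Under Assumptions~\ref{as:pe} and~\ref{as:var} we take $r_0$ so small that also
\begin{equation}\label{eq:nuis}
\big\|\dot t\,|G|^2+\dot s\big\|_\mu\ge c\,(|\dot t|+|\dot s|),\qquad G\in\mathcal G .
\end{equation}
This is possible because Assumption~\ref{as:var} controls $\dot t$, and $\|1\|_\mu\ge c$ then controls $\dot s$.

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:sys} and~\ref{as:pe} hold. For every $G\in\mathcal G$ and every real polynomial $D$, of any degree,
\[
\|GD\|_\infty\le C\big(\|\re(\bar GD)\|_\w+\|D\|_\mu\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. The first term on the right measures the effect of a perturbation $D$ on the output spectrum, and the second its effect on the output mean.

\begin{lemma}\label{lem:info}
Let Assumptions~\ref{as:sys}--\ref{as:var} hold, and let $q\le\log^2N$. Let $G\in\mathcal G$ be a polynomial of degree less than $q$, and let $t,s$ range over a compact subset of $(0,\infty)$. Then $\I_q(G,t,s)$ is invertible and $\tr\I_q(G,t,s)^{-1}\le Cq^\alpha$.
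\end{lemma}

The proof is in Appendix~\ref{app:info}.

\subsection{Main results}

Let $\hat h$ be the FIR estimate of length $q$ defined in Section~\ref{sec:proc}. It uses only the data, the integers $m$ and $q$, and $\sigma_u$ when this is known.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:var} hold, and let
\begin{equation}\label{eq:q}
n_l+\sqrt{n_l}\le q\le\log^2N .
\end{equation}
Then there are $r,C>0$ such that, for all sufficiently large $N$,
\[
\sup_{\mathcal B_r}\ \E\|\hat h-h\|_2^2\le C\,\frac{q^{\alpha}}N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. If $\rho$ is known, the smallest admissible $q$ gives the rate $(\log N)^\alpha/N$. If it is not, the choice $q=\lceil\log N\log\log N\rceil$ is eventually admissible for every $\rho$, at the price of a factor $(\log\log N)^\alpha$. The length of the model can then be read from the data.

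\begin{corollary}[Leading support and FIR recovery]\label{cor:supp}
Under the hypotheses of Theorem~\ref{thm:main}, let the data be generated at the reference point. Put $\tau_N=q^{m+1}/\sqrt N$, and set to zero the entries of $\hat h$ of magnitude less than $\tau_N$. With probability tending to one, the remaining support is contained in $\{1,\dots,n_l\}$ and contains every $i$ with $|h_0(i)|\ge2\tau_N$. If $h_0$ is FIR, it equals the support of $h_0$ with probability tending to one.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The next result shows that the rate and the order of excitation cannot be improved, and that the input noise has to be used.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:noise} and~\ref{as:sys} hold, with Gaussian noises.
\begin{itemize}
\item[(a)] For every bounded input and every $r$, $\liminf_N N\mathcal R_N(r)/n_l>0$. For every multisine and every $r$, $\liminf_N N\mathcal R_N(r)/n_l^{\alpha}>0$.
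\item[(b)] Let $H_0$ have $m\ge1$ zeros in the open unit disc, and let $u$ be a multisine with fewer than $m$ tones, with or without lines at $\pm1$. Then a different exponentially stable system, with $m$ zeros in the closed disc and possibly other constants $L,\rho$, gives the same law of the data for every $N$.
\item[(c)] For every multisine and every $r$, there is a point $(h,t_0,s_0)\in\mathcal B_r$ with $h\ne h_0$ such that the laws of $U^\top y$ under $h$ and $h_0$ have total variation distance tending to zero, whatever $q$ is. If the input noise is removed, $h$ and $h_0$ give the same law of $y$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A multisine with $m-1$ tones and lines at $\pm1$ is persistently exciting of order $2m$. By (b), the order $2m+1$ in Assumption~\ref{as:pe} therefore cannot be replaced by $2m$. (For $m=0$, the input $u=0$ does not distinguish $h_0$ from $-h_0$.) For each system as in (b), $m-1$ tones never suffice, while $m$ tones and a constant suffice under Assumption~\ref{as:var}. By (c), no function of $U^\top y$ is consistent on $\mathcal B_r$ under a multisine. This covers least squares, and the Elastic Net and kernel estimates with any deterministic tuning.

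For the exact constant we need the input to have a spectrum.

\begin{assumption}[Input spectrum]\label{as:spec}
There are a continuous even function $\Phi_u\ge0$ on $\T$, distinct points $z_1,\dots,z_d\in\T$ with weights $p_j>0$ that are symmetric under conjugation, and $c>0$, such that, uniformly in $|\tau|\le\log^3N$,
\[
\frac1N\sum_{k=1}^Nu(k)u(k-\tau)=\int z^\tau\Phi_u+\sum_{j=1}^dp_jz_j^\tau+O(N^{-c}).
\]
The cases $\Phi_u\equiv0$ and $d=0$ are allowed.
\end{assumption}

Multisines satisfy this assumption. By \eqref{eq:whittle} and the Borel--Cantelli lemma, so does almost every realization of a bounded zero-mean i.i.d.\ sequence passed through a summable filter, which may be band-limited.

Put $\Phi_0=t_0|H_0|^2+s_0$ and
\begin{equation}\label{eq:f}
f\doteq\frac{\Phi_u}{\Phi_0}+\frac{t_0^2|H_0|^2}{\Phi_0^2},
\end{equation}
and suppose that $f>0$ on $\T$. This always holds if $\ell=0$. If $\Phi_u\not\equiv0$, put $V_0=0$. If $\Phi_u\equiv0$, let $\mathcal Z$ be the space of real, causal, square-summable $D$ for which $\re(\bar H_0D)$ is constant on $\T$ (if $\sigma_u$ is known) or a linear combination of $1$ and $|H_0|^2$ (if it is not). The proof shows that $\mathcal Z$ is finite-dimensional, that its elements decay exponentially, and that $\sum_jf(z_j)|D(z_j)|^2$ is a positive definite form on it. We then put $V_0=\sum_i\|D_i\|_2^2$, where the $D_i$ are a basis of $\mathcal Z$ that is orthonormal for this form.

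\begin{theorem}\label{thm:const}
Let Assumptions~\ref{as:noise}--\ref{as:spec} hold, with Gaussian noises, and let $f>0$ on $\T$. Then
\[
\lim_{r\to0}\liminf_{N\to\infty}\frac{N\mathcal R_N(r)}{n_l}
=\lim_{r\to0}\limsup_{N\to\infty}\frac{N\mathcal R_N(r)}{n_l}
=V\doteq\int\frac{\Phi_0}{\Phi_u+t_0^2|H_0|^2/\Phi_0}+V_0 .
\]
The same limits hold for the worst-case risk over $\mathcal B_r$ of the estimate $\hat h$ with $q=\lceil n_l+\sqrt{n_l}\,\rceil$.
\end{theorem}

The proof is in Appendix~\ref{app:const}.

\begin{remark}
The expression of \citet{LY85} for the variance of a frequency response estimate of order $n$ is $(n/N)\Phi_0/\Phi_u$. It is infinite wherever the input has no power. Theorem~\ref{thm:const} says, in integrated form, that the input noise acts as an additional known input with spectrum $t_0\cdot t_0|H_0|^2/\Phi_0$. This is its true spectrum times its coherence with the output disturbance. The weights $p_j$ do not appear in $V$. The positions of the tones matter to first order, but their amplitudes do not.
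\end{remark}

\section{Identification procedure}\label{sec:proc}

The data are $y(1),\dots,y(N)$ and $u(2-q),\dots,u(N)$. Steps 1--3 estimate the minimum-phase factor of $H$ from the residuals. Steps 4 and 5 restore the all-pass factor from the response to $u$, and Step 6 refines the result.

\begin{enumerate}
\item Compute $\tilde x=(U^\top U+I)^{-1}U^\top y$ and $\hat e=y-U\tilde x$. Form
\[
\hat\Phi(z)=\sum_{|\tau|<q}z^\tau\,\frac1N\sum_{k=1}^{N-|\tau|}\hat e(k)\hat e(k+|\tau|).
\]
\item Let $(\tilde t,\tilde s)$ minimize $\|\hat\Phi-t|\tilde X|^2-s\|_\mu$, with $t=\sigma_u^2$ fixed if this is known.
\item Let $\hat M$ be the real polynomial of degree less than $q$, with no zero in the closed unit disc and $\hat M(0)>0$, such that on $\T$
\[
|\hat M|^2=(\hat\Phi-\tilde s)/\tilde t+2N^{-1/4}.
\]
It exists by the Fej\'er--Riesz theorem when the right-hand side is positive.
\item Among real polynomials $A,B$ of degree at most $m$ with $\|A\|_2^2+\|B\|_2^2=1$, minimize $\|A\tilde X-B\hat M\|_\mu$. This is a symmetric eigenvalue problem of size $2m+2$.
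\item Let $x^{(0)}\in\R^q$ minimize $\|AX-B\hat M\|_2$.
\item Starting from $\theta_0=(x^{(0)},\tilde t,\tilde s)$, take $\lceil\log N\rceil$ Newton steps on the criterion \eqref{eq:J}. Let $\hat h$ be the $x$-part of the last iterate, padded with zeros.
\end{enumerate}

Ties are broken by a fixed rule. If some step is undefined, or the result has norm larger than $N$, we set $\hat h=0$. Step 4 is a linearized rational fit in the manner of \citet{Levy59}, and the refinement of a rough estimate by Newton steps follows \citet{LeCam56}. The procedure needs neither the exact number of nonminimum-phase zeros nor the notch order.

\section{Examples}\label{sec:ex}

The following examples apply the theorems directly; no simulations are reported. In all three, $\sigma_u$ is known and $q=\lceil n_l+\sqrt{n_l}\,\rceil$.

\subsection{A constant input}

A nonzero constant is persistently exciting of order one. By Theorem~\ref{thm:main} with $m=0$, it identifies every exponentially stable system with no zero in the closed unit disc, at the rate $\log N/N$.

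Take Gaussian noises and the reference system $H_0\equiv g\ne0$. Then $\mathcal Z$ consists of the constants, and Theorem~\ref{thm:const} gives $V=2\Phi_0^2/(t_0g)^2$. The factor $2$ has a simple explanation. Each of $h(2),\dots,h(q)$ is read from one sample autocovariance, with variance about $\Phi_0^2/(Nt_0^2g^2)$. The coefficient $h(1)$ is confounded with $\sigma_y^2$ in the spectrum. It is obtained by subtracting all the others from the static gain, and so it inherits the sum of their variances.

\subsection{A fourth-order system}

In the delay variable, the system simulated by \citet{CNT16} is
\[
H_0(z)=\frac{z\,(1+0.5z)}{1-2.2z+2.42z^2-1.87z^3+0.7225z^4}.
\]
Its only zero in the closed disc is the origin, so $m=1$ and $\ell=0$. One sinusoid and a constant recover its whole impulse response at the rate $\log N/N$. The procedure is not told that the system is rational. The noise-free response to this input provides only three real numbers, fewer than the six coefficients of an output-error model with this structure.

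\subsection{A double zero at zero frequency}

Let $H_0=(1-z)^2F$, where $F$ is exponentially stable and has no zero in the closed disc. Such a factor arises when the output is a second difference of a displacement. Here $m=\ell=2$. With Gaussian noises and any multisine having at least five lines, the local minimax rate is exactly $(\log N)^4/N$.

\section{Conclusions}

When a stable system is driven through an actuator with white noise, the excitation needed to identify its impulse response is set by the number of its nonminimum-phase zeros. Under Assumptions~\ref{as:noise}--\ref{as:var}, excitation of order $2m+1$ gives the parametric rate up to a power of $\log N$. For Gaussian noises that order is sharp, the power is exact for multisines, and the minimax constant is known under the conditions of Theorem~\ref{thm:const}.

The results are asymptotic and concern scalar systems. Their constants depend on the system and the input, and for a multisine $V$ grows without bound as $\sigma_u\to0$. They rely on both noises being white, since an arbitrary unknown noise spectrum would hide $|H|$ at the unexcited frequencies. Under a periodic input some bound on the number of zeros is also unavoidable, because a delay of one period leaves the law of the data unchanged. The exact constant when $f$ has zeros, and the multivariable case, are not treated here.

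\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:div}}\label{app:div}

Fix $z\in\T$. The $m+1$ intervals $(2i/q,(2i+2)/q)$, $0\le i\le m$, are disjoint, so one of them contains none of the numbers $|z-a_j|$. Let $\varrho\le(2m+1)/q$ be its midpoint. On the circle $|w-z|=\varrho$ we have $|w-a_j|\ge1/q$, and therefore
\[
|z-a_j|+1/q\le|w-a_j|+\varrho+1/q\le(2m+3)|w-a_j| .
\]
Since $PD$ has degree at most $q+m$, on the same circle
\[
|P(w)D(w)|\le(1+\varrho)^{q+m}\|PD\|_\infty\le C_m\|PD\|_\infty .
\]
The maximum principle, applied to $D$ on the disc $|w-z|\le\varrho$, gives \eqref{eq:div1}.

For \eqref{eq:div2} we may take $A$ monic, with zeros $a_j$. Considering $|a_j|\le2$ and $|a_j|>2$ separately shows that $|z-a_j|+1/q\ge(1+|a_j|)/(3q)$ on $\T$. Also $\|A\|_\infty\le\prod_j(1+|a_j|)$. Hence \eqref{eq:div1} yields $\|A\|_\infty\|D\|_\infty\le C_mq^m\|AD\|_\infty$. We conclude with $\|AD\|_\infty\le\sqrt{q+m}\,\|AD\|_2$. \qed

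\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

By Assumption~\ref{as:pe} and \eqref{eq:edge},
\begin{equation}\label{eq:pe}
\|Y\|_\w\le C\|Y\|_\mu\quad\text{for every real polynomial $Y$ of degree at most $2m$.}
\end{equation}
Write $G=PF$ as in \eqref{eq:fact}. On $\T$, the function $z^m\bar P$ equals the polynomial $z^mP(1/z)$. Thus
\[
W\doteq z^m\bar PD/F=\sum_{i\ge0}W_iz^i
\]
is causal, with real summable coefficients, and
\begin{equation}\label{eq:W}
\re(z^{-m}W)=\re(\bar GD)/|F|^2 .
\end{equation}
The $j$-th Fourier coefficient of $2\re(z^{-m}W)$ is $W_{m+j}+W_{m-j}$, where $W_i=0$ for $i<0$. For $j>m$ it is just $W_{m+j}$. Split $W=W^-+W^+$, where $W^-$ contains the terms of degree at most $2m$. By \eqref{eq:W} and \eqref{eq:fact},
\[
\|W^+\|_\w\le2\|\re(z^{-m}W)\|_\w\le C\|\re(\bar GD)\|_\w .
\]
By \eqref{eq:pe}, and since $|W|\le C|D|$ on $\T$,
\[
\|W^-\|_\w\le C\big(\|W\|_\mu+\|W^+\|_\mu\big)\le C\big(\|D\|_\mu+\|W^+\|_\w\big).
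\]
Finally $|GD|=|F|^2|W|\le C\|W\|_\w$ on $\T$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}

Define the matrix $\mathcal Q$ by $v^\top\mathcal Qv=\|D\|_\mu^2+\|\dot\Phi\|_2^2$, and write $|v|_{\mathcal Q}$ for the square root of this quantity. As $\dot\Phi$ is a trigonometric polynomial of degree less than $q$, we have $\|\dot\Phi\|_\w\le\sqrt{2q}\,\|\dot\Phi\|_2$. By \eqref{eq:nuis} and \eqref{eq:Phidot},
\begin{equation}\label{eq:ts}
|\dot t|+|\dot s|\le C\big(\|\dot\Phi\|_\w+\|D\|_\mu\big)\le C\sqrt q\,|v|_{\mathcal Q}.
\end{equation}
Using \eqref{eq:Phidot} again, $\|\re(\bar GD)\|_\w\le C\sqrt q\,|v|_{\mathcal Q}$. Lemma~\ref{lem:key} and \eqref{eq:fact} then give $\|PD\|_\infty\le C\sqrt q\,|v|_{\mathcal Q}$. If $a_j$ are the zeros of $P$, Lemma~\ref{lem:div} yields
\begin{equation}\label{eq:point}
|D(z)|^2\le Cq\,|v|_{\mathcal Q}^2\,\psi(z),\qquad
\psi(z)\doteq\prod_j\big(|z-a_j|+1/q\big)^{-2},\quad z\in\T .
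\end{equation}
In particular, $\mathcal Q$ is positive definite.

At each $z\in\T$, at most $\ell$ of the distances $|z-a_j|$ are smaller than $\delta$. If $\ell=0$, then $\psi\le C$. If $\ell\ge1$, then $\psi\le C+C\sum_j(|z-a_j|+1/q)^{-2\ell}$, whose integral is at most $Cq^{2\ell-1}$. In both cases $\int\psi\le Cq^{\alpha-1}$.

For any vector $b$, $b^\top\mathcal Q^{-1}b=\sup_v(b^\top v)^2/|v|^2_{\mathcal Q}$. Apply this to the functionals $\re D(z)$ and $\im D(z)$, add, and integrate over $\T$. By Parseval's identity the result is $\tr_x\mathcal Q^{-1}$, and by \eqref{eq:point} it is at most $Cq\int\psi\le Cq^\alpha$. By \eqref{eq:ts}, the other diagonal entries of $\mathcal Q^{-1}$ are at most $Cq$. Thus $\tr\mathcal Q^{-1}\le Cq^\alpha$, and in particular $\mathcal Q\succeq cq^{-\alpha}I$.

It remains to compare $\I$ with $\mathcal Q$. We have $cI\preceq\Sigma\preceq CI$ and $\|T_N(\dot\Phi)\|_F^2\ge(N-q)\|\dot\Phi\|_2^2$. Hence \eqref{eq:info} and \eqref{eq:edge} give $\I\succeq c\mathcal Q-Cq^2N^{-1}I$. For large $N$ this is at least $(c/2)\mathcal Q$. \qed

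\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Preliminaries}

Let $(h,t,s)\in\mathcal B_r$ be the true parameter. Let $x^\circ=(h(1),\dots,h(q))$, and let $G$ be the corresponding polynomial. For small $r$ and large $N$ we have $G\in\mathcal G$. Put $\theta^\circ=(x^\circ,t,s)$, $\Phi=t|G|^2+s$, $\Sigma=T_N(\Phi)$ and $\I=\I_q(G,t,s)$. All bounds below are uniform on $\mathcal B_r$.

Let $y^\circ$ be the output of \eqref{eq:model} with $G$ in place of $H$ and the same noises. Then $e^\circ\doteq y^\circ-Ux^\circ$ can be written as $S\xi$, where $\xi$ collects the standardized noise samples and $SS^\top=\Sigma$. The difference $y-y^\circ$ is a sum over $i>q$ of $h(i)$ times a vector whose norm is $O(\sqrt N)$ in every $L^p$. By \eqref{eq:q},
\begin{equation}\label{eq:tail}
\|y-y^\circ\|_2=\tO(\varepsilon_N),\qquad \|H-G\|_2\le C\varepsilon_NN^{-1/2},\qquad \varepsilon_N\doteq\rho^{\sqrt{n_l}} .
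\end{equation}
Note that $\varepsilon_N$ tends to zero faster than any power of $1/\log N$.

\subsubsection{The starting point}

Put $\beta=1/(4m+4)$ and $\epsilon=\beta/9$. We show that, with overwhelming probability,
\begin{equation}\label{eq:start}
\|\theta_0-\theta^\circ\|_2\le N^{-\epsilon}.
\end{equation}

\emph{Step 1.} Let $e=y-Ux^\circ$, and let $\Pi$ be the orthogonal projector onto the range of $U$. We have $\tilde x-x^\circ=(U^\top U+I)^{-1}(U^\top e-x^\circ)$, whence
\[
\|U(\tilde x-x^\circ)\|_2^2+\|\tilde x-x^\circ\|_2^2\le2\|\Pi e\|_2^2+2\|x^\circ\|_2^2=\tO(1).
\]
The last equality follows from \eqref{eq:whittle}, \eqref{eq:tail} and $\operatorname{rank}\Pi\le q$. Thus $\|\tilde X\|_\infty=\tO(1)$ and $\|\hat e-e^\circ\|_2=\tO(1)$. By \eqref{eq:whittle}, each sample autocovariance of $e^\circ$ at a lag smaller than $q$ is within $\tO(N^{-1/2})$ of the corresponding coefficient of $\Phi$. Together with \eqref{eq:edge}, this gives
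\[
\|\tilde X-G\|_\mu+\big\||\tilde X|^2-|G|^2\big\|_\mu+\|\hat\Phi-\Phi\|_\infty=\tO(N^{-1/2}).
\]
We work from now on in the event, of overwhelming probability, that this sum is at most $N^{-2/5}$.

\emph{Step 2.} The true pair $(t,s)$ gives the objective a value at most $CN^{-2/5}$. Hence $\|(\tilde t-t)|\tilde X|^2+\tilde s-s\|_\mu\le CN^{-2/5}$. Inequality \eqref{eq:nuis} remains true, with a smaller constant, when $|G|^2$ is replaced by $|\tilde X|^2$. So $|\tilde t-t|+|\tilde s-s|\le CN^{-2/5}$.

\emph{Step 3.} It follows that $\hat M$ is well defined, and that on $\T$
\[
|G|^2+N^{-1/4}\le|\hat M|^2\le|G|^2+3N^{-1/4}.
\]
Write $G=PF$. Obtain $Q$ from $P$ by replacing each factor $z-a$ with $|a|<1$ by $1-\bar az$, and choose its sign so that $M\doteq QF$ has $M(0)>0$. Then $Q$ is real, $\deg Q\le m$, and $|Q|=|P|$ on $\T$. The polynomial $M$ has degree less than $q$, has no zero in the open disc, and satisfies $|M|=|G|$ on $\T$.

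We compare the two spectral factors by a standard argument; see \citet{ESS16} for sharper estimates. The ratio $\phi=M/\hat M$ is analytic on the closed disc and bounded by one. By Jensen's formula, $\log\phi(0)=\int\log|\phi|$. Therefore
\[
\|1-\phi\|_2^2\le2-2\phi(0)\le-2\log\phi(0)\le\int\log\Big(1+\frac{3N^{-1/4}}{|G|^2}\Big)\le CN^{-\beta/4}\int|P|^{-2\beta},
\]
where we used $\log(1+a)\le a^\beta/\beta$. The last integral is bounded, by H\"older's inequality and $2\beta m<1$. Hence $\|\hat M-M\|_\infty\le\eta$, where $\eta\doteq C\sqrt q\,N^{-\beta/8}$.

\emph{Step 4.} Since $QG-PM=0$, the pair $(Q,P)$, once normalized, gives the objective a value at most $C\eta$. The minimizer therefore satisfies $\|AG-BM\|_\mu\le C\eta$. Now $AG-BM=(AP-BQ)F$, and $AP-BQ$ has degree at most $2m$. By \eqref{eq:fact} and \eqref{eq:pe},
\begin{equation}\label{eq:AB}
\|AP-BQ\|_\w\le C\eta,\qquad\text{and so}\qquad\|AG-B\hat M\|_2\le C\eta .
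\end{equation}
As $P$ is monic, \eqref{eq:div2} with $m+1$ in place of $q$ gives $\|BQ\|_2=\|BP\|_2\ge c\|B\|_2$. Thus $\|B\|_2\le C\|A\|_2+C\eta$, and the normalization forces $\|A\|_2\ge c$.

\emph{Step 5.} By \eqref{eq:AB} and the minimality of $x^{(0)}$, $\|A(X^{(0)}-G)\|_2\le C\eta$. By \eqref{eq:div2}, $\|x^{(0)}-x^\circ\|_2\le Cq^{m+1}\eta$. Since $q\le\log^2N$, this proves \eqref{eq:start}.

\subsubsection{The Newton steps}

Consider the ball $\|\theta-\theta^\circ\|_2\le N^{-\epsilon}$. On it, $\Sigma_\theta^{-1}$ and the partial derivatives of $\Sigma_\theta$ have bounded norms. The columns of $U$ have norm at most $C\sqrt N$. Every partial derivative of $J$ of order one, two or three thus has the form
\begin{equation}\label{eq:form}
N^{-1}\big(e^\top Ke+b^\top e+b_0\big),\qquad e=y-Ux,\quad\|K\|\le C,\quad\|b\|_2\le C\sqrt N,\quad|b_0|\le CN,
\end{equation}
where $K,b,b_0$ are deterministic functions of $\theta$.

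Let $g=\nabla J(\theta^\circ)$, and let $g^\circ$ be the same gradient computed from $y^\circ$. Since $J$ is quadratic in the data, its expected derivatives are the same as for Gaussian noises. With the data $y^\circ$, the expected gradient at $\theta^\circ$ is therefore zero and the expected Hessian is $\I$. From \eqref{eq:whittle}, \eqref{eq:tail} and \eqref{eq:form} we obtain
\begin{equation}\label{eq:gH}
\|g\|_2=\tO(N^{-1/2}),\qquad\|g-g^\circ\|_2=\tO(\varepsilon_NN^{-1/2}),\qquad\sup_\theta\|\nabla^2J(\theta)-\I\|=\tO(N^{-\epsilon}).
\end{equation}
The supremum is over the ball, on which the third derivatives are bounded by $C(1+\|y\|_2^2/N)$.

With overwhelming probability, \eqref{eq:start} holds, $\|g\|_2\le N^{-1/2+\epsilon/10}$, and the supremum in \eqref{eq:gH} is at most $N^{-\epsilon/2}$. Let $\Delta_j=\theta_j-\theta^\circ$ be the error of an iterate that lies in the ball. Let $\mathcal H_j=\nabla^2J(\theta_j)$, and let $\bar{\mathcal H}_j$ be the average of the Hessian over the segment from $\theta^\circ$ to $\theta_j$. Then $\nabla J(\theta_j)=g+\bar{\mathcal H}_j\Delta_j$, and
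\[
\Delta_{j+1}+\I^{-1}g=\mathcal H_j^{-1}(\mathcal H_j-\bar{\mathcal H}_j)\Delta_j+(\I^{-1}-\mathcal H_j^{-1})g .
\]
By Lemma~\ref{lem:info}, $\|\I^{-1}\|$ is at most a power of $\log N$. So $\mathcal H_j$ is invertible, and
\begin{equation}\label{eq:newton}
\|\Delta_{j+1}+\I^{-1}g\|_2\le N^{-\epsilon/3}\big(\|\Delta_j\|_2+\|g\|_2\big).
\end{equation}
In particular $\|\Delta_{j+1}\|_2\le N^{-\epsilon/3}\|\Delta_j\|_2+N^{-1/2+\epsilon/8}$. All iterates thus stay in the ball, and after a bounded number of steps $\|\Delta_j\|_2\le3N^{-1/2+\epsilon/8}$. At the last step, the right-hand side of \eqref{eq:newton} is at most $4N^{-1/2-\epsilon/5}$.

The exceptional event contributes $o(1/N)$ to all second moments, because $\|\hat h\|_2\le N$. Using \eqref{eq:tail} and the second bound in \eqref{eq:gH}, we conclude that
\begin{equation}\label{eq:lin}
\E\big\|\hat h-h+(\I^{-1}g^\circ)_x\big\|_2^2=o(1/N),
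\end{equation}
where the subscript selects the $x$-part. Finally, with $\dot\Sigma=T_N(\dot\Phi)$,
\[
-N\,v^\top g^\circ=(UD)^\top\Sigma^{-1}e^\circ+\tfrac12\big[e^{\circ\top}\Sigma^{-1}\dot\Sigma\Sigma^{-1}e^\circ-\tr(\Sigma^{-1}\dot\Sigma)\big].
\]
The linear term has variance $(UD)^\top\Sigma^{-1}UD$. The bracket is a centered quadratic form in $\xi$, whose matrix has squared Frobenius norm $\tr[(\Sigma^{-1}\dot\Sigma)^2]$. By \eqref{eq:whittle} and \eqref{eq:info}, $\E\,g^\circ g^{\circ\top}\preceq C\I/N$. Hence $\E\|\I^{-1}g^\circ\|_2^2\le C\tr(\I^{-1})/N$, and the theorem follows from \eqref{eq:lin} and Lemma~\ref{lem:info}.

For later use we note that, with Gaussian noises, $\E\,g^\circ g^{\circ\top}=\I/N$. In that case, uniformly on $\mathcal B_r$,
\begin{equation}\label{eq:eff}
\big(N\,\E\|\hat h-h\|_2^2\big)^{1/2}=\big(\tr_x\I^{-1}\big)^{1/2}+o(1).
\end{equation}
\qed

\subsection{Proof of Corollary~\ref{cor:supp}}\label{app:cor}

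Since $\ell\le m$, we have $\alpha\le2m+1$. By Theorem~\ref{thm:main} and Markov's inequality, $\|\hat h-h_0\|_2<\tau_N/2$ with probability at least $1-C/q$. On this event every index with $|h_0(i)|\ge2\tau_N$ is retained, and every retained index satisfies $L\rho^{i-1}\ge|h_0(i)|>\tau_N/2$. As $\sqrt N\tau_N\to\infty$, the latter forces $i\le n_l$ for large $N$. As $\tau_N\to0$, the statement on FIR systems follows as well. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Part (a).} We use the van Trees inequality \citep{VT68,GL95}. Consider a smooth family with Fisher information $\mathcal F(\theta)$, and a $C^1$ prior density on a box that vanishes at the boundary and has information $\mathcal F_\pi$. Then the Bayes mean-square error matrix of any estimator is at least $(\E\,\mathcal F(\theta)+\mathcal F_\pi)^{-1}$.

Let $n=\lfloor n_l-\sqrt{n_l}\rfloor$ and $b=r\rho^n$. Perturb $h_0(1),\dots,h_0(n)$ and the unknown variances independently, each with density $b^{-1}\cos^2(\pi w/2b)$ on $[-b,b]$. This prior is supported in $\mathcal B_r$ and has information $\pi^2b^{-2}I$. Let $G$ be the truncation of $H_0$ to $n$ terms, and put $\I_n=\I_n(G,t_0,s_0)$. Each entry of the matrix in \eqref{eq:info} is locally Lipschitz in the variances and, for the norm $\|\cdot\|_\w$, in the transfer function. On the support of the prior, the information per sample is therefore within $Cn^2\rho^n$ of $\I_n$. Hence
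\begin{equation}\label{eq:vt}
N\mathcal R_N(r)\ge\tr_x(\I_n+\eta_NI)^{-1},\qquad\eta_N\doteq Cn^2\rho^n+\frac{\pi^2}{Nb^2}.
\end{equation}
Since $Nb^2\ge r^2\rho^{2-2\sqrt{n_l}}$, the number $\eta_N$ tends to zero faster than any power of $1/n$.

Let $K$ be the $x$-block of $\I_n+\eta_NI$. The right-hand side of \eqref{eq:vt} is at least $\tr K^{-1}$. The input is bounded, so $\tr K\le Cn$, and $\tr K^{-1}\ge n^2/\tr K\ge cn$. This proves the first claim, and the second when $\ell=0$.

Now let $u$ be a multisine with $d$ lines, and let $\zeta\in\T$ be a zero of $H_0$ of multiplicity $\ell\ge1$. Take a smooth real function $\varphi\not\equiv0$ with compact support in $(0,1)$, and put $n'=\lfloor n/(d+1)\rfloor$. Define
\[
Y_\pm(z)=\sum_{i=0}^{n'-1}\varphi(i/n')\,\zeta^{\pm i}z^i,\qquad Y=Y_++Y_- .
\]
The polynomial $Y$ is real, and $\|Y\|_2^2\ge cn$. In modulus, the coefficients of $(1-\zeta^{\pm1}z)^\ell Y_\pm$ are $\ell$-th differences of $\varphi(i/n')$, so they are $O(n^{-\ell})$. Since $H_0$ vanishes to order $\ell$ at both $\zeta$ and $\bar\zeta$, we get $\|H_0Y\|_2\le Cn^{-\ell}\|Y\|_2$.

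The $d+1$ shifts $z^{jn'}Y$, $0\le j\le d$, have disjoint supports. So $\|H_0D\|_2\le Cn^{-\ell}\|D\|_2$ for every $D$ in their span. As $\operatorname{rank}U_n\le d$, this span contains a unit vector $D$ with $U_nD=0$. By \eqref{eq:info},
\[
D^\top KD\le C\|GD\|_2^2+\eta_N\le Cn^{-2\ell}.
\]
Hence $\tr K^{-1}\ge cn^{2\ell}$.

\emph{Part (b).} Let $P$ be the monic polynomial whose zeros are the $m$ zeros of $H_0$ in the open disc. The polynomial $p(z)=z^mP(1/z)$ has $p(0)=1$ and no zero in the closed disc. Choose a real polynomial $a\ne0$ of degree at most $m$, with $a(0)=0$, such that $a/p$ is real at every line. This is possible because each tone imposes one homogeneous linear condition on $m$ coefficients, and the points $\pm1$ impose none. For small $\epsilon>0$ put
\[
p_\epsilon=p+\epsilon a,\qquad P_\epsilon(z)=z^mp_\epsilon(1/z),\qquad H=H_0\,\frac{P_\epsilon\,p}{P\,p_\epsilon}.
\]
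Then $H$ is analytic on the closed disc, hence exponentially stable, and has $m$ zeros there. On $\T$ we have $H/H_0=\bar\chi/\chi$, where $\chi=p_\epsilon/p$. So $|H|=|H_0|$ on $\T$, and $H=H_0$ at the lines. The two Gaussian outputs thus have the same mean and the same spectrum. If $H$ were equal to $H_0$, then $\chi$ would be analytic on the disc and real on $\T$, hence equal to the constant $\chi(0)=1$. This contradicts $a\ne0$.

\emph{Part (c).} Take $H=H_0+\epsilon\prod_j(z-z_j)$, with $\epsilon>0$ so small that $(h,t_0,s_0)\in\mathcal B_r$. The two systems agree at the lines, so their outputs have the same mean. This settles the case without input noise.

Let $K$ be the $N\times d$ matrix of sampled cosines and sines at the lines. The columns of $U$ lie in its range, so $U^\top y$ is a function of the Gaussian vector $K^\top y/\sqrt N$. The mean of this vector is the same for both systems. Its covariance $K^\top T_N(t_0|H|^2+s_0)K/N$ converges to a positive definite matrix that depends on $H$ only through the values $|H(z_j)|$. The limit is thus the same for both systems, and the total variation distance tends to zero. \qed

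\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

We prove the following claim. \emph{Let $N\to\infty$ along any subsequence, with $q/n_l\to1$. Let $G=G_N$ be real polynomials of degree less than $q$ that converge to $H_0$ uniformly on $|z|\le R$, and let $(t,s)\to(t_0,s_0)$. Then}
\begin{equation}\label{eq:claim}
q^{-1}\tr_x\I_q(G,t,s)^{-1}\to V .
\end{equation}
The claim implies the theorem. By Lemma~\ref{lem:info}, the term $\eta_NI$ in \eqref{eq:vt} changes the trace by $o(1)$. So \eqref{eq:vt} and \eqref{eq:claim} give $\liminf_NN\mathcal R_N(r)/n_l\ge V$ for every $r$. If the upper bound for $\hat h$ failed, a diagonal argument would give $N_j\to\infty$, $r_j\to0$ and points of $\mathcal B_{r_j}$ at which the normalized risk exceeds $V$ by a fixed amount. This would contradict \eqref{eq:eff} and \eqref{eq:claim}.

By Lemma~\ref{lem:info}, in proving \eqref{eq:claim} we may change $\I$ by any matrix of norm $O(N^{-c})$.

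\subsubsection{The information in the frequency domain}

Let $\|v\|_2=1$. The function $\Phi(z)=tG(z)G(1/z)+s$ and its reciprocal are analytic and uniformly bounded on a fixed annulus around $\T$. Their coefficients therefore decay exponentially, uniformly in $N$.

Let $w\in\R^N$ be the restriction to $\{1,\dots,N\}$ of the input filtered by the two-sided filter $D/\Phi$. Then $\Sigma w-UD$ consists of edge terms only, and has norm at most $C\sqrt q$. Up to $O(N^{-c})$, the first term of \eqref{eq:info} is thus $N^{-1}(UD)^\top w$. Expand this in sample autocovariances of $u$. Lags beyond $\log^3N$ contribute a negligible amount, and Assumption~\ref{as:spec} applies to the others. The first term of \eqref{eq:info} therefore equals
\[
\int\frac{\Phi_u|D|^2}{\Phi}+\sum_j\frac{p_j|D(z_j)|^2}{\Phi(z_j)}+O(N^{-c}).
\]

For symbols $a,b$, the matrix $T_N(ab)-T_N(a)T_N(b)$ is the part of the doubly infinite product that passes through indices outside $\{1,\dots,N\}$. Its Frobenius norm is at most $(\sum_j|j||a_j|^2)^{1/2}\|b\|_\infty$. With $a=\Phi$ and $b=\dot\Phi/\Phi$, this gives $\|\Sigma^{-1}T_N(\dot\Phi)-T_N(\dot\Phi/\Phi)\|_F\le C\sqrt q$. The second term of \eqref{eq:info} is hence $\frac12\int(\dot\Phi/\Phi)^2+O(N^{-c})$. Altogether,
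\begin{equation}\label{eq:freq}
v^\top\I v=v^\top\mathcal A_Nv+\sum_j\frac{p_j|D(z_j)|^2}{\Phi(z_j)}+O(N^{-c}),\qquad
v^\top\mathcal A_Nv\doteq\int\frac{\Phi_u|D|^2}{\Phi}+\frac12\int\frac{\dot\Phi^2}{\Phi^2}.
\end{equation}

\subsubsection{The limiting operator and its kernel}

We regard $\mathcal A_N$ as a bounded positive semidefinite operator on the Hilbert space of triples $(D,\dot t,\dot s)$ with $D$ real, causal and square-summable. It converges in norm to the operator $\mathcal A$ defined by the reference point. From $2(\re\bar H_0D)^2=|H_0|^2|D|^2+\re(\bar H_0^2D^2)$ we get
\[
v^\top\mathcal Av=\int f|D|^2+\re\int\frac{t_0^2\bar H_0^2}{\Phi_0^2}D^2+(\text{a form of finite rank}).
\]
The middle term is a Hankel form with exponentially decaying coefficients. So $\mathcal A$ differs by a trace-class operator from $\mathcal T\doteq T(f)\oplus I$, where $T(f)$ is the Toeplitz operator with symbol $f$. The operator $\mathcal T$ is invertible because $f>0$.

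Suppose that $\Phi_u\not\equiv0$. For an element of the kernel of $\mathcal A$, the causal function $D$ vanishes on an arc, hence identically. Then $\dot t|H_0|^2+\dot s=0$, and so $v=0$ by \eqref{eq:nuis}.

Suppose instead that $\Phi_u\equiv0$. Then $H_0$ has no zero on $\T$, and the kernel of $\mathcal A_N$ is $\{v:\dot\Phi=0\}$. Write $G=PF$ and $m_0=\deg P$. The zeros of $P$ lie in $|z|\le1-\delta$, so $D\mapsto W=z^{m_0}\bar PD/F$ is a bijection of the real causal square-summable sequences. As in \eqref{eq:W}, the equation $\dot\Phi=0$ says that $W_{m_0+j}+W_{m_0-j}$ equals the $j$-th Fourier coefficient of $-(\dot t|G|^2+\dot s)/(t|F|^2)$ for each $j\ge0$. Its solutions are freely parametrized by $W_0,\dots,W_{m_0-1},\dot t,\dot s$. This gives a basis whose coefficients decay exponentially, uniformly in $N$, and converge to those of a basis of $\ker\mathcal A$. By \eqref{eq:nuis}, the map $v\mapsto D$ identifies $\ker\mathcal A$ with $\mathcal Z$.

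In either case let $Z$ be an orthonormal basis of $\ker\mathcal A$, possibly empty, and let $Z_N\to Z$ be an orthonormal basis of $\ker\mathcal A_N$. The operator $\mathcal A+ZZ^\top$ is positive semidefinite, injective, and a compact perturbation of $\mathcal T$. Hence it is bounded below by a positive multiple of the identity.

\subsubsection{Finite sections}

We now restrict $D$ to $\R^q$. Truncating $Z_N$ and orthonormalizing it again changes it by $O(e^{-cq})=O(N^{-c})$. Split the space into the span of the resulting vectors and its orthogonal complement. Up to $O(N^{-c})$, the section of $\mathcal A_N$ is $0\oplus\Gamma$, with $\Gamma\succeq cI$. Moreover, $I\oplus\Gamma$ equals the section of $\mathcal T$, plus the section of a fixed trace-class operator, plus a matrix of norm $o(1)$. Szeg\H o's theorem \citep{GS58} gives $q^{-1}\tr T_q(f)^{-1}\to\int1/f$. By the resolvent identity,
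\begin{equation}\label{eq:szego}
q^{-1}\tr\Gamma^{-1}\to\int 1/f .
\end{equation}

Let $E$ be the matrix with $d$ rows that maps $v$ to $D(z_j)$ for each real line, and to $\sqrt2\re D(z_j)$ and $\sqrt2\im D(z_j)$ for each tone. Write $E=[E_1\ \ E_2]$ according to the splitting. The block $E_1$ converges, by the uniform exponential decay of $Z_N$.

The rows of $E/\sqrt q$ are asymptotically orthonormal and tend weakly to zero. Their spectra concentrate at $z_j$ and $\bar z_j$, so they are approximate eigenvectors of $T_q(f)$ with eigenvalues $f(z_j)$. A compact operator maps them to vectors of vanishing norm, so they are also approximate eigenvectors of $I\oplus\Gamma$. Consequently,
\begin{equation}\label{eq:chris}
q^{-1}E_2\Gamma^{-1}E_2^\top\to\operatorname{diag}\big(1/f(z_j)\big).
\end{equation}

By \eqref{eq:freq} we may replace $\I$ with $(0\oplus\Gamma)+E^\top\Lambda E$, where $\Lambda=\operatorname{diag}(p_j/\Phi(z_j))$. Consider the blocks of its inverse. By the Schur complement and Woodbury formulas, the first diagonal block is
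\[
\big[E_1^\top(\Lambda^{-1}+E_2\Gamma^{-1}E_2^\top)^{-1}E_1\big]^{-1}.
\]
By \eqref{eq:chris}, $q$ times the matrix in brackets converges to the matrix $\Omega$ of the form $\sum_jf(z_j)|D(z_j)|^2$ in the basis $Z$. This block is present only if $\Phi_u\equiv0$. In that case $\alpha=1$, so Lemma~\ref{lem:info} bounds the block by $Cq$. Hence $\Omega$ is positive definite, and the block equals $q\,\Omega^{-1}+o(q)$. Its contribution to $\tr_x$ is $qV_0+o(q)$, by the definition of $V_0$.

The second diagonal block is the inverse of the sum of $\Gamma$ and a positive semidefinite matrix of rank at most $d$. It has bounded norm, and contributes $\tr\Gamma^{-1}+O(1)$ to $\tr_x$. The off-diagonal blocks have bounded rank and, since the inverse is positive definite, norm $O(\sqrt q)$. Together with \eqref{eq:szego}, this gives $q^{-1}\tr_x\I^{-1}\to\int1/f+V_0=V$, which is \eqref{eq:claim}. \qed

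\end{document}
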